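\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A replica outer bound for 2-receiver discrete memoryless broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a computable single-letter outer bound for the two receiver discrete memoryless broadcast channel. Its new constraint comes from redrawing one message from its posterior distribution at the other receiver. For private messages, the bound lies inside Nair's 2008 bound on every channel. On an explicit family of channels, with very large alphabets and single-user capacities close to $k$ bits, it determines the capacity region to within $O(\log k)$ bits, and the sum capacity is $3k/2+O(\log k)$. On the same channels Nair's bound allows a sum rate close to $2k$. So do the constraints obtained, with any number of auxiliary receivers, from Fano's inequality, the Csisz\'ar sum lemma and the Shannon-type inequalities among messages and output sequences.
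\end{abstract}

\section{Introduction}

The outer bounds of \cite{nae07,lik07,lks08,nai08} for the broadcast channel take their auxiliary random variables from the messages, the past of one output and the future of the other. Nair \cite{nai08} kept the resulting identities as equality constraints. He later reduced the bound of \cite{lks08} to the computable UVW bound \cite{nai11}, which is not always tight \cite{ggny14}. The best computable bounds for general channels that we know of apply the same identifications to one or two auxiliary receivers \cite{gn22,gln}. Salek and Smith \cite{ss26} recently described the capacity region by a single-letter formula with a stationarity condition. Its auxiliary alphabets are unbounded, and restricting them gives inner bounds, so it does not supply a computable outer bound.

This note adds a different ingredient. Given the message and the output of receiver 1, we draw a second message for receiver 2 from its posterior distribution and encode it with the same code. This produces a second input, which we call a \emph{replica}, and a new sum rate inequality (Theorem~\ref{th:bound}). The resampling step is the copy construction of Zhang and Yeung \cite{zy98}. It plays the part that counting common neighbours plays in the theorem of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst54}.

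For private messages the new bound is always at least as tight as that of \cite{nai08} (Claim~\ref{cl:incl}). We then construct channels on which it is asymptotically tight, while the bound of \cite{nai08} overestimates the sum capacity by a factor tending to $4/3$ (Theorem~\ref{th:sep}). The same factor is lost by the auxiliary receiver constraints collected in Definition~\ref{de:adm}, however many auxiliary receivers are used and even if they act on blocks of inputs. These channels have very large alphabets. We do not claim that the new bound is inside the auxiliary receiver bounds on every channel; in general one should intersect them.

All alphabets are finite, $\log$ is to base two, and $p_1(y_1|x)$, $p_2(y_2|x)$ are the marginals of the channel.

\section{The channel with private messages only}

\subsection{The outer bound}

A \emph{coupling of $p_2$} is a channel $q_2(y_2,y_2'|x,x')$ whose marginals are $p_2(y_2|x)$ and $p_2(y_2'|x')$. Couplings of $p_1$ are defined in the same way.

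\begin{theorem}
\label{th:bound}
Fix couplings $q_1$ of $p_1$ and $q_2$ of $p_2$. For every $(R_1,R_2)$ in the capacity region there is a $p(x)$ with the following properties.
\begin{enumerate}
\item[(i)] For some $(U,V)\to X\to(Y_1,Y_2)$,
\begin{align*}
R_1&\le I(U;Y_1), & R_1+R_2&\le I(U;Y_1)+I(X;Y_2|U),\\
R_2&\le I(V;Y_2), & R_1+R_2&\le I(V;Y_2)+I(X;Y_1|V).
\end{align*}
\item[(ii)] For some distribution $p(x,x',\bar y)\,p(g|x,x')\,p_1(y_1|x)\,q_2(y_2,y_2'|x,x')$ with
\begin{equation}
\label{eq:rep}
p(x,x',\bar y)=p(x',x,\bar y),\qquad p(x,\bar y)=p(x)p_1(\bar y|x),
\end{equation}
we have
\begin{equation}
\label{eq:new}
2(R_1+R_2)\le I(X;Y_1)-I(X';\bar Y|X)+I(G;Y_2,Y_2')+I(X;Y_1|G).
\end{equation}
\item[(iii)] Statement (ii) also holds with the two receivers interchanged.
\end{enumerate}
It suffices to take $|\mathcal U|,|\mathcal V|\le|\mathcal X|+1$ and $|\mathcal G|\le|\mathcal X|^2$.
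\end{theorem}

\begin{IEEEproof}
We first recall a standard step. Let $M\to\mathsf X^n\to(Y^n,Z^n)$, where the second arrow is a memoryless channel. Let $Q$ be independent and uniform on $\{1,\dots,n\}$, write $\mathsf X=\mathsf X_Q$ and so on, and put $G=(M,Q,Y^{Q-1},Z_{Q+1}^n)$. The Csisz\'ar sum lemma \cite{czk78} gives
\begin{equation}
\label{eq:cs}
H(Y^n|M)-H(Z^n|M)=n\bigl[H(Y|G)-H(Z|G)\bigr].
\end{equation}
Since $H(Z^n)\le nH(Z)$ and $H(Z^n|M)\ge nH(Z|G)$, we obtain
\begin{equation}
\label{eq:km}
I(M;Z^n)\le nI(G;Z),\qquad
I(M;Z^n)+I(\mathsf X^n;Y^n|M)\le n\bigl[I(G;Z)+I(\mathsf X;Y|G)\bigr].
\end{equation}

Take a sequence of codes with vanishing error probability. We may assume that the encoder $X^n=x^n(M_1,M_2)$ is deterministic. Fano's inequality gives $H(M_j|Y_j^n)\le n\epsilon_n$ with $\epsilon_n\to0$. Applying \eqref{eq:km} with $(M,Y,Z)=(M_1,Y_2,Y_1)$ and with $(M,Y,Z)=(M_2,Y_1,Y_2)$ proves (i) up to $2\epsilon_n$.

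For (ii), let $\bar Y^n$ be the output of $p_1$ on input $X^n$. Draw $M_2'$ so that $M_2$ and $M_2'$ are conditionally independent and identically distributed given $(M_1,\bar Y^n)$, and put $X'^n=x^n(M_1,M_2')$. The triples $(M_1,M_2,\bar Y^n)$ and $(M_1,M_2',\bar Y^n)$ have the same distribution, and $(X,X',\bar Y)=(X_Q,X_Q',\bar Y_Q)$ satisfies \eqref{eq:rep}. We bound $\tau=I(M_2;M_2'|M_1)$ from both sides.

Expanding $I(M_2';M_2,\bar Y^n|M_1)$ in two ways gives
\[
\tau+I(M_2';\bar Y^n|M_1,M_2)=I(M_2';\bar Y^n|M_1)=I(X^n;\bar Y^n)-I(M_1;\bar Y^n)\le n\bigl[I(X;Y_1)-R_1+\epsilon_n\bigr].
\]
The three messages determine $X^n$ and $X'^n$, so
\[
I(M_2';\bar Y^n|M_1,M_2)\ge\sum_{i=1}^n\bigl[H(\bar Y_i|X_i)-H(\bar Y_i|X_i,X_i')\bigr]\ge nI(X';\bar Y|X).
\]
Hence
\begin{equation}
\label{eq:tau1}
nR_1+\tau\le n\bigl[I(X;Y_1)-I(X';\bar Y|X)+\epsilon_n\bigr].
\end{equation}

Next, using fresh channel noise, pass $X^n$ through $p_1$ to get $Y_1^n$, and pass $(X^n,X'^n)$ through $q_2$ to get $(Y_2^n,Y_2'^n)$. Each of $(M_1,Y_1^n)$, $(M_2,Y_2^n)$ and $(M_2',Y_2'^n)$ is distributed as in the original code, so Fano's inequality applies to all three. Therefore
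\begin{align}
n(R_1+2R_2)-\tau&=H(M_2,M_2')+H(M_1|M_2,M_2')\nonumber\\
&\le I(M_2,M_2';Y_2^n,Y_2'^n)+I(X^n;Y_1^n|M_2,M_2')+3n\epsilon_n\nonumber\\
&\le n\bigl[I(G;Y_2,Y_2')+I(X;Y_1|G)+3\epsilon_n\bigr].\label{eq:tau2}
\end{align}
The last line is \eqref{eq:km} with $M=(M_2,M_2')$, $\mathsf X=(X,X')$, $Y=Y_1$ and $Z=(Y_2,Y_2')$. Adding \eqref{eq:tau1} and \eqref{eq:tau2} gives \eqref{eq:new} up to $4\epsilon_n$. No term contains both $G$ and $\bar Y$, so we may assume the stated factorization. Statement (iii) is symmetric, and all three statements use the same $X=X_Q$.

By the support lemma \cite[App.~C]{egk11}, $|\mathcal X|^2$ values of $G$ suffice to preserve $p(x,x')$ and $H(Y_1|G)-H(Y_2,Y_2'|G)$. Likewise $|\mathcal X|+1$ values of $U$ preserve $p(x)$, $H(Y_1|U)$ and $H(Y_2|U)$, and the same holds for $V$. The distributions now range over a compact set, and we pass to a convergent subsequence.
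\end{IEEEproof}

\begin{remark}
For a deterministic channel, \eqref{eq:rep} forces $X$ and $X'$ to give the same $Y_1$. The right side of \eqref{eq:new} is then at most $H(Y_1)+H(Y_1,Y_2,Y_2')\le 2H(Y_1,Y_2)$, so \eqref{eq:new} alone gives the sum capacity. For a noisy channel, $I(X';\bar Y|X)$ is the price of using two inputs that receiver 1 could have told apart.
\end{remark}

\subsection{Comparison with existing bounds}

Our first point of comparison is the following.

\begin{bound}[{\cite[Lemma~1]{nai08}}]
\label{bd:nair}
The capacity region lies in the closure of the union of the rectangles $R_1\le I(U;Y_1|W_1)$, $R_2\le I(V;Y_2|W_2)$. The union is over $(U,V,W_1,W_2)\to X\to(Y_1,Y_2)$ with $U,V$ independent and
\begin{align}
I(U;Y_1|W_1)&=I(U;Y_1|V,W_1),\qquad I(V;Y_2|W_2)=I(V;Y_2|U,W_2),\label{eq:n1}\\
I(W_2;Y_1|S,W_1)&=I(W_1;Y_2|S,W_2)\quad\text{for all }S\subseteq\{U,V\},\label{eq:n2}\\
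I(U;V|W_1,W_2,Y_1)&=I(U;V|W_1,W_2,Y_2).\label{eq:n3}
\end{align}
\end{bound}

Equality \eqref{eq:n3} follows from the others. Indeed, put $e_S=H(Y_1|S,W_1,W_2)-H(Y_2|S,W_1,W_2)$. The two sides of \eqref{eq:n3} differ by $e_U+e_V-e_\emptyset-e_{UV}$. By \eqref{eq:n2}, $e_S=H(Y_1|S,W_1)-H(Y_2|S,W_2)$, so the difference vanishes by \eqref{eq:n1}.

We shall build auxiliary random variables with the secret sharing scheme of Ito, Saito and Nishizeki \cite{isn87}. A related use of random shifts appears in \cite{nai11}.

\begin{lemma}
\label{le:share}
Let $Q$ and $\Omega$ be independent and let $E$ be a finite set. For each $\Sigma\subseteq E$ let $\Lambda_\Sigma$ be a function of $(Q,\Omega)$. Assume that $\Lambda_\emptyset$ is constant, and that $\Lambda_{\Sigma'}$ is a function of $(Q,\Lambda_\Sigma)$ whenever $\Sigma'\subseteq\Sigma$. Then there are random variables $Z_e$, $e\in E$, such that:
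\begin{enumerate}
\item[(a)] for every $\Sigma$, the distribution of $\Omega$ given $(Q,Z_\Sigma)$ equals its distribution given $(Q,\Lambda_\Sigma)$;
\item[(b)] $Q,Z_e,Z_{e'}$ are independent whenever $e\neq e'$, $\Lambda_{\{e\}}$ and $\Lambda_{\{e'\}}$ are constant, and $\Lambda_{\{e,e'\}}$ is either constant or equal to a uniformly distributed $\Omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Omega$ take $M$ values. For each value of $Q$, label the values of $\Lambda_\Sigma$ by distinct elements of $\mathbb Z_M$. Independently for each nonconstant $\Lambda_\Sigma$, draw a uniform tuple of shares in $\mathbb Z_M^\Sigma$ whose sum is the label. Let $Z_e$ consist of all shares indexed by $e$.

A proper part of a tuple is uniform and independent of $(Q,\Omega)$ and of the other tuples. Hence $(Q,Z_\Sigma)$ determines $\Lambda_\Sigma$, and the distribution of $Z_\Sigma$ given $(Q,\Omega)$ depends only on $(Q,\Lambda_\Sigma)$. This proves (a). For (b), note in addition that the two shares of a uniform label are independent.
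\end{IEEEproof}

\begin{claim}
\label{cl:incl}
For every channel, the region of Theorem~\ref{th:bound} is contained in that of Bound~\ref{bd:nair}.
\end{claim}

\begin{IEEEproof}
Let $(R_1,R_2)$ satisfy (i) with auxiliaries $U_0,V_0$. If $R_1+R_2\le I(X;Y_j)$ for some $j$, the pair is achievable by superposition coding with rate splitting \cite[Ch.~5]{egk11}, and so lies in Bound~\ref{bd:nair}.

Otherwise, let $U_0$ also reveal $X$ with some probability. As this probability goes from $0$ to $1$, $I(U_0;Y_1)$ does not decrease and $I(U_0;Y_1)+I(X;Y_2|U_0)$ moves continuously to $I(X;Y_1)$. Treating $V_0$ in the same way, we may assume that both sum rate constraints in (i) are equalities. Then $I(X;Y_1|V_0)\le R_1\le I(U_0;Y_1)$ and $I(X;Y_2|U_0)\le R_2\le I(V_0;Y_2)$.

Apply Lemma~\ref{le:share} with $\Omega=(U_0,V_0,X)$ and $E=\{U,V,W_1,W_2\}$. A set containing $U$, $V$ and some $W_j$ is assigned $\Omega$. The sets $\{U,W_1,W_2\}$ and $\{V,W_1,W_2\}$ are assigned $U_0$ and $V_0$. The sets $\{U,W_j\}$ and $\{V,W_j\}$ are assigned erased versions of $U_0$ and $V_0$, with the erasure indicators in $Q$. All other sets are assigned constants. Call the resulting variables $U,V,W_1,W_2$, and append $Q$ to $W_1$ and to $W_2$. By the inequalities above, the erasure probabilities can be chosen so that
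\begin{align*}
I(U;Y_1|W_1)&=R_1, & I(V;Y_1|W_1)&=I(X;Y_1)-R_1,\\
I(V;Y_2|W_2)&=R_2, & I(U;Y_2|W_2)&=I(X;Y_2)-R_2.
\end{align*}
Now $U$ and $V$ are independent, and \eqref{eq:n1} holds because $I(U,V;Y_j|W_j)=I(X;Y_j)$. Both sides of \eqref{eq:n2} vanish for $S=\emptyset$ and for $S=\{U,V\}$. For $S=\{U\}$ it reads $I(U_0;Y_1)-R_1=R_2-I(X;Y_2|U_0)$, which is one of the two sum rate equalities. The case $S=\{V\}$ is the other.
\end{IEEEproof}

We turn to auxiliary receivers \cite{gn22,gln}. Extend the channel to outputs $J_1,\dots,J_m$, where $J_1=Y_1$ and $J_2=Y_2$, and write $J_\cI=(J_i)_{i\in\cI}$ for $\cI\subseteq\{1,\dots,m\}$. Given a code, make the usual identifications
\[
U=M_1,\quad V=M_2,\quad P_i=J_i^{Q-1},\quad F_i=J_{i,Q+1}^n,\quad f_S(\cI)=\tfrac1nI(X^n;J_\cI^n|S)\ \text{ for }S\subseteq\{U,V\}.
\]
The next definition collects their properties.

\begin{definition}
\label{de:adm}
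A pair $(R_1,R_2)$ is \emph{admissible} if there is a $p(x)$ such that the following holds for every $m$ and every extension $p(j_1,\dots,j_m|x)$. There are random variables $(Q,U,V,P_1,\dots,P_m,F_1,\dots,F_m)\to X\to(J_1,\dots,J_m)$, where $Q,U,V$ are independent and determine $X$. There are also numbers $f_S(\cI)$ with $f_S(\emptyset)=0$. For all $S,\cI,\cK$ these satisfy
\begin{gather}
f_S(\cI)-f_S(\cK)=I(X;J_\cI|Q,S,P_\cI,F_\cK)-I(X;J_\cK|Q,S,P_\cI,F_\cK),\label{eq:a1}\\
f_\emptyset(\cI)\le f_U(\cI)+f_V(\cI),\qquad f_V(\cI)\le R_1,\qquad f_U(\cI)\le R_2,\label{eq:a2}\\
R_1=f_\emptyset(\{1\})-f_U(\{1\}),\qquad R_2=f_\emptyset(\{2\})-f_V(\{2\}).\label{eq:a3}
\end{gather}
\end{definition}

A code satisfies \eqref{eq:a1} and \eqref{eq:a2} exactly, and \eqref{eq:a3} up to Fano's term. Conversely, these conditions contain the tools of the method.

First, \eqref{eq:a1} with one of the two sets empty gives $f_S(\cI)=I(X;J_\cI|Q,S,P_\cI)=I(X;J_\cI|Q,S,F_\cI)$. It then gives every Csisz\'ar identity
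\begin{equation}
\label{eq:allcs}
I(F_\cK;J_\cI|Q,S,P_\cI)=I(P_\cI;J_\cK|Q,S,F_\cK).
\end{equation}

Second, the conditions imply all Shannon-type inequalities among $M_1,M_2,J_1^n,\dots,J_m^n$, where the normalized entropy of $(S,J_\cI^n)$ is the total rate of $S$ plus $f_S(\cI)+H(J_\cI|X)$. By \eqref{eq:a1}, adding an output $i$ increases this quantity by $H(J_i|J_\cI,Q,S,P_{\cI\cup\{i\}},F_\cI)$, which is nonnegative and nonincreasing in $(S,\cI)$. The remaining elemental inequalities are \eqref{eq:a2}.

No bound deduced from these tools can exclude an admissible pair. The bounds of \cite{gn22,gln} use them with one or two auxiliary receivers. We compare with the whole system rather than with each published list of inequalities. In particular, every admissible pair lies in Bound~\ref{bd:nair}. To see this, take $W_1=(Q,P_1)$ and $W_2=(Q,F_2)$. Then \eqref{eq:n2} is a case of \eqref{eq:allcs}, and \eqref{eq:a2}--\eqref{eq:a3} give $f_V(\{1\})=R_1$ and $f_U(\{2\})=R_2$, which is \eqref{eq:n1}.

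\begin{theorem}
\label{th:sep}
For every integer $k\ge2$ and every $\epsilon\in(0,1)$ there is a broadcast channel with the following properties.
\begin{enumerate}
\item[(a)] For an explicit coupling $q_2$, every pair in the region of Theorem~\ref{th:bound} satisfies
\[
R_1\le k,\qquad R_2\le k,\qquad R_1+R_2\le\tfrac32k+2\log(k+1)+\tfrac12.
\]
\item[(b)] Every pair with $R_1,R_2\le k-\epsilon$ and $R_1+R_2\le\frac32(k-\epsilon)$ is achievable.
\item[(c)] For some $R\ge k-\epsilon$, the pair $(R,R)$ is admissible, and hence lies in Bound~\ref{bd:nair}. For every $n$, the pair $(nR,nR)$ is admissible for the $n$-letter extension of the channel.
\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{th:sep}.

\subsection{The channels}

The input will be a pair $X=(A,B)$. Receiver 1 will see random hashes of $A$, and receiver 2 random hashes of $B$. We need $A$ and $B$ to look almost independent to any single observer of $X$, although two different values of $B$ compatible with the same $A$ reveal a prescribed part of $A$.

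Let $0<\eta<1$. Call $(A,B)\sim p$ \emph{$\eta$-weak} if every distribution $\nu$ on the support of $p$ satisfies
\begin{equation}
\label{eq:weak}
D(\nu_A\|p_A)+D(\nu_B\|p_B)\le(1+\eta)D(\nu\|p).
\end{equation}
This is a form of hypercontractivity \cite{nai14}. Averaging over the posteriors given any random variable $J$ yields
\begin{equation}
\label{eq:weakI}
I(A;J)+I(B;J)\le(1+\eta)I(A,B;J).
\end{equation}
An independent pair is $\eta$-weak. Part (a) below is the chain rule argument used by Beigi and Gohari \cite{bg15} for non-signalling boxes.

\begin{lemma}
\label{le:weak}
\begin{enumerate}
\item[(a)] Let $(A,B)$ be $\eta$-weak. Suppose that $p(\tilde a,\tilde b|a,b)$ is $\eta$-weak for each $(a,b)$, with $p(\tilde a|a,b)=p(\tilde a|a)$ and $p(\tilde b|a,b)=p(\tilde b|b)$. Then $((A,\tilde A),(B,\tilde B))$ is $\eta$-weak. In particular, products of $\eta$-weak pairs are $\eta$-weak.
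\item[(b)] Let $A=(\Theta_1,\dots,\Theta_d)$ have independent entries, uniform on a set of size $K$. Let $T$ be independent and uniform on $\{1,\dots,d\}$, and put $B=(T,\Theta_T)$. Then $(A,B)$ is $\eta$-weak if $d\ge d(K):=\lceil(1+\eta)\eta^{-2}K^{1/\eta}\rceil$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By convexity, the average of $D(\nu_{\tilde A|a}\|p_{\tilde A|a})$ under $\nu$ is at most that of $D(\nu_{\tilde A|a,b}\|p_{\tilde A|a,b})$. The same holds for $\tilde B$. Apply \eqref{eq:weak} to $\nu_{AB}$ and to each $\nu_{\tilde A\tilde B|a,b}$, and use the chain rule.

(b) We use natural logarithms. Write $D_A$, $D_B$ and $D$ for the three divergences in \eqref{eq:weak}. Put $\rho(t,z)=K\nu(\Theta_t=z)$ and $\sigma(t,z)=\rho(t,z)/(dK)$. Then $\sigma$ is the distribution of $B$ under $\nu_A\times p_T$, so data processing gives $D(\nu_B\|\sigma)\le D-D_A$. By the Donsker--Varadhan inequality,
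\[
D_B=D(\nu_B\|\sigma)+\E_{\nu_B}\ln\rho\le(1+\eta)D(\nu_B\|\sigma)+\eta\ln\E_\sigma\rho^{1/\eta}.
\]
Let $w=1+1/\eta$. For $0\le u\le K$,
\[
u^w-1-w(u-1)\le d\,(u\ln u-u+1),
\]
because both sides vanish together with their derivatives at $u=1$, and $w(w-1)u^{w-2}\le d/u$. Put $u=\rho(t,z)$ and average uniformly over $(t,z)$. Since $\rho$ has mean one,
\[
\E_\sigma\rho^{1/\eta}\le1+\sum_{t=1}^dD(\nu_{\Theta_t}\|p_{\Theta_t})\le1+D_A.
\]
Hence $D_B\le(1+\eta)(D-D_A)+\eta D_A$, which is \eqref{eq:weak}.
\end{IEEEproof}

Put $\eta=\epsilon/(2k)$, and choose an integer $N$ so large that
\[
c:=k-\log(1+2^k/N)\ge k-\epsilon/2.
\]
We define pairs $(A_j,B_j)$ with supports $\mathcal A_j$ and $\mathcal B_j$ recursively. Let $A_0,B_0$ be constants, and let $A_1,B_1$ be independent and uniform on $\{1,\dots,N\}$.

Given $(A_j,B_j)$ with $j\ge1$, identify $\mathcal A_j$ with a cyclic group $\Gamma$. For each $e\in\mathcal B_j$ draw an independent uniform array $\Theta^e$ over $\Gamma$, with $\kappa=d(|\Gamma|)$ columns and $d(|\Gamma|^\kappa)$ rows. Let $A_{j+1}$ consist of $A_j$ and all these arrays. Let $B_{j+1}$ consist of $B_j$ and the following data, in which all indices are independent and uniform:
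\begin{itemize}
\item for $e=B_j$, a row index, and that row of $\Theta^e$ with $A_j$ added to every entry;
\item for each $e\ne B_j$ and each row of $\Theta^e$, a column index and the entry in that position.
\end{itemize}
We shall use the fact that a full row meets every choice of one entry per row. The same device gives the spread intersecting families of \cite{lsz19}.

\begin{claim}
\label{cl:prop}
\begin{enumerate}
\item[(a)] The pair $(A_k,B_k)$ is $\eta$-weak and uniform on its support. Moreover $A_1$ is independent of $B_k$, and $B_1$ is independent of $A_k$.
\item[(b)] For $1\le j<k$ there is a function $\chi_j$ such that any two points of this support with $a_{j+1}=a'_{j+1}$ and $b_j\ne b'_j$ satisfy $a_j=\chi_j(b_{j+1},b'_{j+1})$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
(a) Condition on $(A_j,B_j)=(a,b)$. Up to relabelling, the new parts of $A_{j+1}$ and $B_{j+1}$ form a product of pairs as in Lemma~\ref{le:weak}(b). There is one pair for $\Theta^b$, whose rows serve as the entries, and one for each row of each other array. The distribution of the new part of $A_{j+1}$ does not depend on $(a,b)$, and that of the new part of $B_{j+1}$ depends only on $b$. Weakness follows by induction from Lemma~\ref{le:weak}(a), and the two independence statements follow from the same observation. Uniformity holds because the number of choices of arrays and indices does not depend on $(a,b)$.

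(b) The value $b_{j+1}$ contains a row of $\Theta^{b_j}$ with $a_j$ added. The value $b'_{j+1}$ contains one entry of the same row with nothing added. Subtract the corresponding entries.
\end{IEEEproof}

Write $(A,B)=(A_k,B_k)$. The input alphabet $\mathcal X$ is the support of this pair, and $A_j,B_j$ are regarded as functions of the input. At each use, the channel draws independent uniformly random functions $\phi_j:\mathcal A_j\to\{0,1\}$ and $\psi_j:\mathcal B_j\to\{0,1\}$ for $1\le j\le k$. With $\phi=(\phi_j)_j$ and $\psi=(\psi_j)_j$, the outputs are
\[
Y_1=(\phi,\xi),\quad \xi=(\phi_j(A_j))_{j=1}^k,\qquad
Y_2=(\psi,\zeta),\quad \zeta=(\psi_j(B_j))_{j=1}^k.
\]
Clearly $I(X;Y_1)\le k$ and $I(X;Y_2)\le k$ for every input distribution.

Let $X$ be uniform, and take two samples of $A$ that are conditionally independent given $B$. They have the same $A_1$ with probability $1/N$, and otherwise they differ at every level. They therefore give the same $\xi$ with probability at most $1/N+2^{-k}=2^{-c}$. By Jensen's inequality, $H(\xi|\phi,B)\ge c$. Arguing in the same way for $\zeta$, we have for the uniform input
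\begin{equation}
\label{eq:c}
I(A;Y_1)=I(X;Y_1)\ge I(X;Y_1|B)\ge c,\qquad I(B;Y_2)=I(X;Y_2)\ge I(X;Y_2|A)\ge c.
\end{equation}

\subsection{The new bound is nearly tight on these channels}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sep}(a)]
The individual bounds follow from (i). Let $q_2$ use the same $\psi$ for both inputs, so that $(Y_2,Y_2')$ is equivalent to $(\psi,\zeta,\zeta')$. Put $L=\log(k+1)$. For an arbitrary pair $(X,X')$, put
\[
\alpha=\max\{j:A_j=A_j'\},\qquad\beta=\max\{j:B_j=B_j'\}.
\]
By \eqref{eq:rep}, $\bar Y$ is a possible output for both $X$ and $X'$. Its hash functions therefore satisfy $\phi_j(A_j)=\phi_j(A_j')$ for all $j$. This leaves a fraction $2^{\alpha-k}$ of all values of $\phi$, whereas $\phi$ is uniform given $X$ alone. Thus
\begin{equation}
\label{eq:e1}
I(X;Y_1)-I(X';\bar Y|X)\le k-(k-\E\alpha)=\E\alpha.
\end{equation}
The words $\zeta$ and $\zeta'$ agree in their first $\beta$ positions, so
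\begin{equation}
\label{eq:e2}
H(\zeta,\zeta'|\psi)\le L+2k-\E\beta.
\end{equation}
We show next that every distribution of $(X,X')$ satisfies
\begin{equation}
\label{eq:e3}
H(\xi|\phi)-H(\zeta,\zeta'|\psi)\le3L+k+1-\E\alpha+\E\beta.
\end{equation}

Let $C_j=(B_j,B_j')$, and let $\pi_j$ be the probability of the realized value of $C_j$. Let $\lambda$ be the least $j\in\{0,\dots,k\}$ that maximizes $\pi_j2^{j-k}$. Fix the value of $C_k$ and take an independent copy of $C_k$. The last level at which the two agree is $j$ with probability at most $\pi_j$. In that case they give the same $(\zeta,\zeta')$ for at most a fraction $2^{j-k}$ of all $\psi$. Jensen's inequality, applied to the average over $\psi$, gives
\begin{equation}
\label{eq:low}
H(\zeta,\zeta'|\psi)\ge-\E\log\sum_{j=0}^k\pi_j2^{j-k}\ge\E\Bigl[\log\frac1{\pi_\lambda}+k-\lambda\Bigr]-L.
\end{equation}

Let $\mu=\min\{\lambda,\alpha\}-1$ if this number exceeds $\beta$, and let $\mu=0$ otherwise. When $\mu>0$ we have $A_{\mu+1}=A'_{\mu+1}$, $B_\mu\ne B'_\mu$ and $\mu+1\le\lambda$. By Claim~\ref{cl:prop}(b), $A_\mu$ is therefore always a function of $(\mu,\lambda,C_\lambda)$. Given $\phi$, it determines the first $\mu$ bits of $\xi$. Gibbs' inequality, with the distribution $(j,z)\mapsto\Pr(C_j=z)/(k+1)$, gives $H(\lambda,C_\lambda)\le L+\E\log(1/\pi_\lambda)$. Since $H(\mu)\le L$,
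\begin{equation}
\label{eq:up}
H(\xi|\phi)\le2L+\E\Bigl[\log\frac1{\pi_\lambda}+k-\mu\Bigr].
\end{equation}
In both cases $\mu\ge\min\{\lambda,\alpha\}-1-\beta$, and so $\lambda-\mu\le k-\alpha+1+\beta$. Subtracting \eqref{eq:low} from \eqref{eq:up} proves \eqref{eq:e3}.

Finally, apply \eqref{eq:e3} conditionally on each value of $G$, average, and add \eqref{eq:e2}. As $\phi$ and $\psi$ are independent of $(G,X,X')$,
\[
I(G;Y_2,Y_2')+I(X;Y_1|G)=H(\zeta,\zeta'|\psi)-H(\zeta,\zeta'|\psi,G)+H(\xi|\phi,G)\le4L+3k+1-\E\alpha.
\]
Together with \eqref{eq:e1}, this bounds the right side of \eqref{eq:new} by $3k+4L+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sep}(b)]
We allow a common message of rate $R_0$ and use a special case of Marton's inner bound \cite[Ch.~8]{egk11}. If $(U,V,W)\to X\to(Y_1,Y_2)$ and $I(U;V|W)=0$, then
\[
(R_0,R_1,R_2)=\bigl(\min_jI(W;Y_j),\ I(U;Y_1|W),\ I(V;Y_2|W)\bigr)
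\]
lies in the capacity region. Let $X$ be uniform and toss an independent fair coin, which is included in $W$. Take $(W,U,V)=(A,\emptyset,X)$ on heads and $(W,U,V)=(B,X,\emptyset)$ on tails. By \eqref{eq:c}, the capacity region contains $(c/2,c/2,c/2)$. Taking $W=X$ shows that it contains $(c,0,0)$. Time sharing and conversion of common rate into private rate now give all triples with
\begin{equation}
\label{eq:inner}
R_0+R_1\le c,\qquad R_0+R_2\le c,\qquad R_0+R_1+R_2\le\tfrac32c.
\end{equation}
Set $R_0=0$ and recall that $c>k-\epsilon$.
\end{IEEEproof}

\subsection{Auxiliary receivers do not help on these channels}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sep}(c)]
Let $X$ be uniform. Put $R=c/(1+\eta)$ and $s=\eta R$, so that $R\ge k-\epsilon$ and $R+s=c$. Order the four symbols $\emptyset,A,B,X$ by $\emptyset<A<X$ and $\emptyset<B<X$. For $S\subseteq\{U,V\}$, give each symbol $\Lambda$ the following cost $r_S(\Lambda)$:
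\[
\begin{array}{c|cccc}
S\ \backslash\ \Lambda&\emptyset&A&B&X\\ \hline
\emptyset&0&R+s&R+s&2R\\
\{U\}&0&s&R&R\\
\{V\}&0&R&s&R\\
\{U,V\}&0&0&0&0
\end{array}
\]
For any channel from $X$ with output $J$, define
\begin{equation}
\label{eq:f}
f_S(J)=\min_\Lambda\bigl[r_S(\Lambda)+I(X;J|\Lambda)\bigr],
\end{equation}
and set $f_S(\cI)=f_S(J_\cI)$. Expressions of this kind describe the output of a layered random code \cite{bek15}, with $\Lambda$ the layer that $J$ decodes. Here they need not come from any code.

\emph{Step 1: conditions \eqref{eq:a2} and \eqref{eq:a3}.} Write $a=I(A;J)$, $b=I(B;J)$ and $x=I(X;J)$. Then $a+b\le(1+\eta)x$ by \eqref{eq:weakI}, and
\begin{gather*}
f_\emptyset=\min\{x,\ R+s+x-a,\ R+s+x-b,\ 2R\},\\
f_U=\min\{x,\ s+x-a,\ R\},\qquad f_V=\min\{x,\ s+x-b,\ R\}.
\end{gather*}
Thus $f_U,f_V\le R$. The inequality $f_\emptyset\le f_U+f_V$ is immediate unless $f_U=s+x-a$ and $f_V=s+x-b$. In that case $2R\ge f_U+f_V\ge2s+(1-\eta)x$. This forces $x\le2R$, so $2s\ge\eta x$ and $f_U+f_V\ge x\ge f_\emptyset$.

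For $J=Y_1$, \eqref{eq:c} gives $x=a\ge R+s$. Hence $f_\emptyset=R+s$ and $f_U=s$. This is the first half of \eqref{eq:a3}, and the second half is symmetric.

\emph{Step 2: the minimizers are monotone.} Let $S\subseteq S'$, and let $J$ be a degraded version of $J'$. Let $\Lambda$ attain the minimum in \eqref{eq:f} for $(S,J)$, and let $\Lambda'$ attain it for $(S',J')$. We show that their least upper bound also attains it for $(S',J')$.

There is nothing to prove if $\Lambda\le\Lambda'$. If $\Lambda'<\Lambda$, the table, the optimality of $\Lambda$ and data processing give, in this order,
\[
r_{S'}(\Lambda)-r_{S'}(\Lambda')\le r_S(\Lambda)-r_S(\Lambda')\le I(\Lambda;J|\Lambda')\le I(\Lambda;J'|\Lambda'),
\]
as required.

By symmetry, the remaining case is $\Lambda=A$ and $\Lambda'=B$. We need $r_{S'}(X)-r_{S'}(B)\le I(X;J'|B)$. The left side is $0$ if $U\in S'$, and is $R-s$ otherwise. Since $I(X;J'|B)\ge x-b$, it suffices to prove $x-b\ge R-s$ when $U\notin S$.
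\begin{itemize}
\item If $S=\{V\}$, the optimality of $A$ gives $R-a\le s-b$. Hence $x-b\ge a-b\ge R-s$.
\item If $S=\emptyset$, it gives $a\ge b$ and $a\ge(1+\eta)R$. Hence $(1+\eta)(x-b)\ge a-\eta b\ge(1-\eta)a$, and so $x-b\ge(1-\eta)R=R-s$.
\end{itemize}
Taking $(S',J')=(S,J)$ shows that there is a largest minimizer $\Lambda(S,J)$. The general case then gives $\Lambda(S,J)\le\Lambda(S',J')$.

\emph{Step 3: the auxiliary random variables.} Fix an extension $J_1,\dots,J_m$. For $t\in[0,1]$, let $J^t_{\cI,\cK}$ be $J_\cI$ with probability $t$ and $J_\cK$ otherwise, together with a flag saying which. For this channel the four expressions in \eqref{eq:f} are affine in $t$. Hence $[0,1]$ splits into finitely many intervals, possibly degenerate, on each of which all the $\Lambda(S,J^t_{\cI,\cK})$ are constant. Let $Q$ be the interval containing a uniform point of $[0,1]$ that is independent of $X$.

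Apply Lemma~\ref{le:share} with $\Omega=X$ and $E=\{U,V,P_1,\dots,P_m,F_1,\dots,F_m\}$. To the set $\Sigma=S\cup P_\cI\cup F_\cK$, assign the value $\Lambda_\Sigma$ of the variable named by $\Lambda(S,J^t_{\cI,\cK})$ for $t\in Q$. Step 2 gives the required monotonicity. By the table, the sets $\emptyset$, $\{U\}$ and $\{V\}$ are assigned constants, and $\{U,V\}$ is assigned $X$. So $Q,U,V$ are independent and determine $X$.

The function $t\mapsto f_S(J^t_{\cI,\cK})$ is continuous and piecewise affine. Its slope is $I(X;J_\cI|\Lambda)-I(X;J_\cK|\Lambda)$, where $\Lambda=\Lambda(S,J^t_{\cI,\cK})$. Integrating over $[0,1]$ gives
\[
f_S(\cI)-f_S(\cK)=I(X;J_\cI|Q,\Lambda_\Sigma)-I(X;J_\cK|Q,\Lambda_\Sigma).
\]
By Lemma~\ref{le:share}(a), this is \eqref{eq:a1}. Thus $(R,R)$ is admissible.

We used only that $X=(A,B)$ is uniform and $\eta$-weak, that $I(A;Y_1)=I(X;Y_1)\ge c$, and that $I(B;Y_2)=I(X;Y_2)\ge c$. By Lemma~\ref{le:weak}(a), these facts hold for the $n$-letter extension with $nc$ in place of $c$. This proves the last assertion.
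\end{IEEEproof}

\section{The channel with a common message and private messages}

Suppose that both receivers must also decode a message of rate $R_0$. The bound of \cite{lks08} has the following computable form.

\begin{bound}[UVW bound \cite{nai11}]
\label{bd:uvw}
Every $(R_0,R_1,R_2)$ in the capacity region satisfies
\begin{gather*}
R_0\le\omega,\qquad R_0+R_1\le\omega+I(U;Y_1|W),\qquad R_0+R_2\le\omega+I(V;Y_2|W),\\
R_0+R_1+R_2\le\omega+\min\{I(U;Y_1|W)+I(X;Y_2|U,W),\ I(V;Y_2|W)+I(X;Y_1|V,W)\}
\end{gather*}
for some $(U,V,W)\to X\to(Y_1,Y_2)$, where $\omega=\min\{I(W;Y_1),I(W;Y_2)\}$.
\end{bound}

\begin{lemma}
\label{le:common}
Every $(R_0,R_1,R_2)$ in the capacity region lies in Bound~\ref{bd:uvw}, and both $(R_0+R_1,R_2)$ and $(R_1,R_0+R_2)$ lie in the region of Theorem~\ref{th:bound}. In particular, \eqref{eq:new} holds with $2(R_0+R_1+R_2)$ on the left.
\end{lemma}

\begin{IEEEproof}
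Regard the common message as part of either private message.
\end{IEEEproof}

\begin{claim}
On the channels of Theorem~\ref{th:sep}, with the coupling used there, Lemma~\ref{le:common} determines the capacity region to within $2\log(k+1)+2$ bits in each of the constraints \eqref{eq:inner}. Bound~\ref{bd:uvw} and the common message bound \cite[Lemma~2]{nai08} both contain $(0,k-\epsilon,k-\epsilon)$.
\end{claim}

\begin{IEEEproof}
By Theorem~\ref{th:sep}(a), Lemma~\ref{le:common} gives $R_0+R_1\le k$, $R_0+R_2\le k$ and $R_0+R_1+R_2\le\frac32k+2\log(k+1)+\frac12$. Compare this with the inner bound \eqref{eq:inner}, where $c\ge k-\frac12$.

In Bound~\ref{bd:uvw}, take $X$ uniform, $W$ constant, $U=A$ and $V=B$, and use \eqref{eq:c}. When its common auxiliary is constant, \cite[Lemma~2]{nai08} reduces to Bound~\ref{bd:nair}, and Theorem~\ref{th:sep}(c) applies.
\end{IEEEproof}

\section{Conclusion}

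One replica of the input yields a computable sum rate constraint for every two receiver broadcast channel, with or without a common message. On the channels constructed here it is tight to within $O(\log k)$ bits, while the constraints of Definition~\ref{de:adm} leave a gap of about $k/2$ bits. We do not know how small the alphabets of a separating example can be, or whether further replicas give a further improvement.

\begin{thebibliography}{99}

\bibitem{nae07}
C.~Nair and A.~El~Gamal, ``An outer bound to the capacity region of the broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~350--355, 2007.

\bibitem{lik07}
Y.~Liang and G.~Kramer, ``Rate regions for relay broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~3517--3535, 2007.

\bibitem{lks08}
Y.~Liang, G.~Kramer, and S.~Shamai, ``Capacity outer bounds for broadcast channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, Porto, 2008, pp.~2--4.

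\bibitem{nai08}
C.~Nair, ``An outer bound for 2-receiver discrete memoryless broadcast channels,'' arXiv:0807.3593, 2008.

\bibitem{nai11}
C.~Nair, ``A note on outer bounds for broadcast channel,'' arXiv:1101.0640, 2011.

\bibitem{ggny14}
Y.~Geng, A.~Gohari, C.~Nair, and Y.~Yu, ``On Marton's inner bound and its optimality for classes of product broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~22--41, 2014.

\bibitem{gn22}
A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, pp.~701--736, 2022.

\bibitem{gln}
A.~Gohari, Y.~Liu, and C.~Nair, ``A two auxiliary receiver outer bound to the capacity region of a two-receiver discrete memoryless broadcast channel,'' \url{https://chandra.ie.cuhk.edu.hk/pub/papers/BC/GK-outer.pdf}.

\bibitem{ss26}
F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.

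\bibitem{zy98}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~1440--1452, 1998.

\bibitem{kst54}
T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an, ``On a problem of K.~Zarankiewicz,'' \emph{Colloq. Math.}, vol.~3, pp.~50--57, 1954.

\bibitem{czk78}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp.~339--348, 1978.

\bibitem{egk11}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{isn87}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987, pp.~99--102.

\bibitem{nai14}
C.~Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2014.

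\bibitem{bg15}
S.~Beigi and A.~Gohari, ``Monotone measures for non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.

\bibitem{lsz19}
S.~Lovett, N.~Solomon, and J.~Zhang, ``From DNF compression to sunflower theorems via regularity,'' in \emph{Proc. Computational Complexity Conference}, 2019.

\bibitem{bek15}
B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.

\end{thebibliography}

\end{document}
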